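# The Selection Cost of Bucket Indices for Active Learning of Rare Gaussian Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity index lets an active learner examine only a small part of a huge unlabeled pool. We ask how small that part can be. We allow any index of $S$ buckets whose regions are fixed in advance or attached to single examples, and we charge the learner for the expected sizes of the buckets it opens. Consider $n$ Gaussian examples in $\mathbb R^d$, a noiseless halfspace of known prevalence $p\to0$, and $\Theta(d)$ positive seeds. When $\ln(d/(\epsilon p))\ll\ln S,\ln n\ll d$, the optimal cost of reaching a small error $\epsilon$ is

$$\frac d\epsilon\,p^{-(1-\sqrt\kappa)_+^2+o(1)},\qquad \kappa=\lim\frac{2\ln S\,\ln n}{d\ln(1/p)}.$$

In this range, an index can remove the polynomial cost of rarity exactly when $\kappa\ge1$, and it never removes the factor $d/\epsilon$. For $p=1/2$ and all $S\ge n\gtrsim d/\epsilon$, we determine the optimal cost up to absolute constants and an additive $\ln(1/\epsilon)\ln\ln(1/\epsilon)$.

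## 1 Introduction

On a pool with billions of examples, deciding what to label can cost more than the labels. Scoring every example is too slow, and a random subsample must be very large before it contains useful examples of a rare concept.

Coleman et al. [1] address this with SEALS, which scores only the $k$ nearest neighbors of labeled examples. Their experiments show large savings over full scans and over random subsamples. Their theorem shows that a modified SEALS needs a number of labels logarithmic in $1/\epsilon$. That theorem allows queries anywhere in a ball around a labeled point, so it does not count the resource that SEALS is meant to save: the candidates that must be examined. It leaves open how low this count can go, and whether a different index could do much better.

In this paper, we answer both questions for halfspaces on Gaussian pools, within a model that covers subsampling, data-independent hashing and neighbor lists. The lower bounds hold for buckets of arbitrary shape and for fully adaptive learners.

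The cost has two factors. The first is the price of *rarity*, which is $1/p$ for subsampling. For pools and indices of subexponential size, we find the exact exponent to which an index can reduce it (Theorem 1). The second is the price of *accuracy*, $d/\epsilon$. For balanced concepts, an index can reduce it by a factor of order at most $(Sn\epsilon)^{1/(d-1)}$, and this is essentially attained when $S\ge n\gtrsim d/\epsilon$ (Theorem 2). Exponential savings in labels therefore carry over to selection only when $Sn$ is roughly $\epsilon^{-d}$.

## 2 Related Work

**Sublinear selection** has been approached through subsampling [2], hyperplane hashing [3, 4] and neighbor expansion [1]. These works analyze or evaluate particular schemes. We know of no earlier lower bound on the total selection cost of learning with an index.

**Active learning of halfspaces** needs only about $d\ln(1/\epsilon)$ labels for homogeneous targets under uniform or log-concave distributions [5, 6, 7]. Our learner uses the margin-based localization of those papers. Diakonikolas, Kane and Ma [8] bound the labels needed for rare Gaussian halfspaces when the whole pool is visible. Sharma [9] counts both labels and inspected examples for learners that read an i.i.d. stream. An index makes the inspected examples far from i.i.d., and controlling that bias is our main task.

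**Lower bounds for similarity search** are the closest technical precedent. Our model is an adaptive version of the list-of-points model of Andoni et al. [10], and our use of hypercontractivity follows [10, 11]. Those results concern one known query with a planted neighbor. Here the target is unknown, and the useful examples lie in an arbitrarily thin band, whose width hypercontractivity alone does not detect. Our buckets for rare concepts are the random filters of [10, 12].

**Hyperplane sections** enter through Busemann's intersection inequality [13, 14] and a moment calculation in the style of Drury [15]. Klartag and Regev [16] showed that a random hyperplane samples a large subset of the sphere accurately. A $d$-th root of the space also appears in Chazelle's lower bounds for range searching in fixed dimension [17].

## 3 Problem Statement

This section defines the learning task and its cost. Throughout, $d\ge4$, and $c,C$ denote positive absolute constants that may change between uses.

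### 3.1 Active Learning

Let $\gamma=N(0,I_d)$, and let $\varphi,\Phi$ be the standard normal density and distribution function. The concept is given by a known $t\ge0$ and an unknown unit vector $w$. An example $x$ has label $y=1$ if $w^\top x\ge t$, and $y=-1$ otherwise. The prevalence is $p=\Phi(-t)$.

The pool contains a Poisson number of examples with mean $n$, drawn from $\gamma$. Each carries an independent uniform tag in $[0,1]$, which allows subsampling. The pool is thus a Poisson process with intensity $n\nu$, where $\nu=\gamma\otimes\mathrm{Unif}[0,1]$.

The learner also receives $n_0=C_0d$ independent seeds from $\gamma$ conditioned on $y=1$, where $C_0$ is a large absolute constant. The theorem in [1] likewise uses at least $d-1$ seeds. The goal is a unit vector $\hat w$ with $\|\hat w-w\|\le\epsilon$.

### 3.2 Indexed Selection

A **bucket** is any measurable set $A\subset\mathbb R^d\times[0,1]$. Its size $|A|=n\nu(A)$ is the expected number of examples in it.

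An **index** consists of $S_0$ global buckets and a measurable rule attaching at most $S_1$ buckets to each $x\in\mathbb R^d$. Its size is $S_0+nS_1$. The global buckets and the rule may be random or trained on separate data, but they are independent of the pool, the seeds and $w$.

A **learner** adaptively opens buckets. It may open a global bucket, or one attached to a seed or to an example it has read. Opening $A$ costs $1+|A|$ and reads all pool examples in $A$. The learner may label any example it has read, and all other computation is free. By a Chernoff bound, expected and actual sizes agree within a factor of two, with high probability, for all buckets of size at least $C\ln S$.

Let $M^*$ be the infimum of budgets $M$ such that some index of size at most $S$, with some learner that never spends more than $M$, succeeds with probability at least $2/3$ for every $w$.

Subsamples, hash cells and inverted lists with separately trained centroids are global buckets. To simulate SEALS with exact neighbors and $8\ln n\le k\le n/2$, attach to $x$ the ball around $x$ of size $2k$. Each ball misses one of the $k$ nearest neighbors with probability at most $e^{-k/4}\le n^{-2}$. One global bucket supplies the random negative seeds. A run with $T$ labels then uses an index of size $n+1$ and costs $O(kT)$.

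## 4 Limits of Indexed Selection

This section states the two results. Their proofs are in the Appendix.

**Rare concepts.** Subsampling costs $O(d/(\epsilon p))$. The first theorem gives the best possible improvement.

**Theorem 1.** *Let $d\to\infty$, $p\to0$ and $\epsilon\le c/(1+t)$. Suppose that*

$$\ln\frac d{\epsilon p}=o(\min\{\ln S,\ln n\}),\qquad \ln(Sn)=o(d),\qquad \frac{2\ln S\ln n}{d\ln(1/p)}\to\kappa\in[0,\infty].$$

*Then*

$$M^*=\frac d\epsilon\,p^{-(1-\sqrt\kappa)_+^2+o(1)}.$$

For example, take $p=\epsilon=1/d$ and $S=n=\exp\sqrt{\kappa d\ln d/2}$. The cost is $d^{2+(1-\sqrt\kappa)_+^2+o(1)}$, which falls from cubic to quadratic as $\kappa$ rises to $1$.

For the lower bound, the first displayed hypothesis can be weakened to $n\ge n_0/p$ and $S\ge2$ (Theorem 3). In particular, when $S$ and $n$ are polynomial in $d$, every index costs at least $(d/\epsilon)p^{-1+o(1)}$.

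**Balanced concepts.** For $t=0$, the homogeneous setting analyzed in [1], we also cover pools and indices of exponential size.

**Theorem 2.** *Let $t=0$, $\epsilon\le c$ and $S\ge n\ge Cd/\epsilon$. Put $L=\ln(1/\epsilon)$ and $G=\epsilon^{-1}(Sn\epsilon)^{-1/(d-1)}$. Then*

$$c\,d\,(G+L)\le M^*\le C\big(d\,(G+L)+L\ln L\big).$$

*The lower bound needs only $\epsilon\le c$, $S\ge1$ and $n\ge2n_0$. It also holds, with $\beta^dn$ in place of $n$ in $G$, if $\gamma$ is replaced by any centrally symmetric law under which $x/\|x\|$ has density at most $\beta^d$ relative to the uniform law.*

In both theorems, the upper bound requests only $O((d+\ln L)L)$ labels.

The last part of Theorem 2 covers heavily clustered pools. Let $x=a+bg$, where $g\sim\gamma$, $0<b\le1$, and $a$ is any independent symmetric random vector with $\|a\|\le\sqrt d$. Since $\|x-a\|^2\ge\|x\|^2/2-d$, the density of $x$ is at most $(3/b)^d$ times that of $N(0,2I)$. Hence $\beta=3/b$, however many clusters there are.

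For SEALS on a Gaussian pool with $t=0$, the lower bound reads $kT\ge c(d/\epsilon)(n^2\epsilon)^{-1/(d-1)}$. Replacing its neighbor lists by any other $n$ buckets leaves this bound unchanged. At $d=256$ and $n=10^{10}$, the factor $n^{2/(d-1)}$ is about $1.2$.

Both lower bounds start from the fact that a learner must read about $d$ examples within $O(\epsilon)$ of the boundary. For most $w$, no bucket in an index of subexponential size can distinguish this thin band from a much thicker one. Within the thicker band, the index can help only by shifting examples along $w$. A bucket that still contains examples can be shifted by about $\sqrt{2\ln n}$, and the best of $S$ directions has correlation about $\sqrt{2\ln S/d}$ with $w$. The effective threshold therefore drops from $t$ to $t-\Delta$, where

$$\Delta=2\sqrt{\ln S\,\ln n/d}.$$

## 5 Discussion and Conclusion

**Scope.** The lower bounds do not cover regions fitted to the entire pool, such as pruned search graphs, and they are not cell-probe bounds. The upper bounds are tight for the cost defined in Section 3. They do not charge for building the index or for locating a bucket in it.

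**Latent structure.** Our results are consistent with the experiments in [1], where rare concepts tend to form their own clusters. They show that linear separability alone cannot explain those savings. On a Gaussian pool of polynomial size, no bucket index of polynomial size improves the exponent of $p$.

**Conclusion.** Under the hypotheses of Theorem 1, the polynomial cost of rarity disappears at $\ln S\ln n\sim\frac d2\ln(1/p)$. The cost of accuracy remains at the passive rate $d/\epsilon$ throughout that range.

## Appendix

### A.1 Proof of the lower bounds

Let $\sigma$ be the uniform probability measure on the unit sphere. We use the following published results.

- **Busemann's inequality** [13, 14]. Let $g\ge0$ be a bounded Borel function on the sphere, and let $\mathcal Rg(w)$ be its average over the unit vectors orthogonal to $w$. Then $\int(\mathcal Rg)^d\,d\sigma\le(\int g^{d/(d-1)}d\sigma)^{d-1}$. This is the intersection inequality for the star-shaped set with radial function $g^{1/(d-1)}$.
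- **Hypercontractivity** [18]. For $0<\rho<1$, let $U_\rho F(a)=\int K_\rho(a,z)F(z)\,d\gamma(z)$, where
$$K_\rho(a,z)=(1-\rho^2)^{-d/2}\exp\frac{2\rho\,a^\top z-\rho^2(\|a\|^2+\|z\|^2)}{2(1-\rho^2)}.$$
Then $\|U_\rho F\|_{L^{1+\xi}(\gamma)}\le\|F\|_{L^{1+\rho^2\xi}(\gamma)}$ for every $\xi>0$.
- **Mecke's formula** [19]. For a Poisson process $\Pi$ of intensity $n\nu$ and $\Psi\ge0$, we have $\mathbb E\sum_{e\in\Pi}\Psi(e,\Pi)=n\int\mathbb E\Psi(e,\Pi\cup\{e\})\,d\nu(e)$.
- **Anderson's inequality.** Translating a centered Gaussian vector makes its norm stochastically larger.

Draw $w\sim\sigma$, and consider a learner with budget $M$ that succeeds with probability at least $1/2$. We may assume that it labels everything it reads and opens no bucket twice. The *catalog* $\mathcal C$ consists of the global buckets and all buckets attached to pool examples or seeds. Let $f_A(x)\in[0,1]$ be the measure of the set of tags $u$ with $(x,u)\in A$.

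Put $\varrho(x)=\|x\|/\sqrt d$ if $t=0$, and $\varrho(x)=\max\{1,\|x\|/\sqrt d\}$ if $t>0$. Define the margin and the exposure by

$$m_w(x)=\frac{|w^\top x-t|}{\varrho(x)},\qquad \mathcal E(\theta)=\mathbb E\sum_{x\text{ read}}e^{-m_w(x)/(2\theta)},$$

where the sum is over distinct pool examples. Lemma 1 below gives an absolute constant $K$ such that

$$\mathcal E(K\epsilon)\ge d\quad\text{whenever }K\epsilon\le1/(1+t).\tag{1}$$

Lemma 2 shows that, for $n\ge n_0/p$ and nonnegative functions $\psi$ and $Z$,

$$\mathbb E\sum_{x\text{ read}}\psi(w,x)\le\mathbb E\sum_{A\text{ opened}}n\int\psi(w,x)f_A(x)\,d\gamma(x),\tag{2}$$

$$\mathbb E\sum_{A\in\mathcal C}Z(w,A)\le2S\sup_A\int Z(w,A)\,d\sigma(w).\tag{3}$$

We first prove a finite form of the lower bound in Theorem 1.

**Theorem 3.** *For each $\eta\in(0,1/10]$ there is $c_\eta>0$ such that the following holds. If $S\ge2$, $n\ge n_0/p$, $\ln(Sn)\le c_\eta d$ and $\epsilon\le c/(1+t)$, then*

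$$M\ge c\,\eta\,\frac d\epsilon\,e^{\lambda^2/2},\qquad\lambda=\big((1-3\eta)t-\Delta\big)_+.$$

Under the hypotheses of Theorem 1, $t^2\sim2\ln(1/p)$ and $\Delta/t\to\sqrt\kappa$. Its lower bound follows because $\eta$ is arbitrary.

*Proof.* Taking $c_\eta$ small forces $d$ to be large in terms of $\eta$. It also gives $t^2\le\eta d$, since $n\ge1/p\ge e^{t^2/2}$. For $h>0$, let $B_h=\{x:|w^\top x-t|\le h\}$ and $t_h=(1-\eta)t-h$. Put $q=\lfloor d/4\rfloor$.

**Step 1: Extracting the width of the band.** Write $x=\sqrt{1-\eta^2}\,z+\eta g$ with independent $z,g\sim\gamma$. Given $x$, the variable $w^\top z$ is Gaussian with mean $\sqrt{1-\eta^2}\,w^\top x$. If $x\in B_h$, this mean is at least $t_h$. Therefore

$$\int_{B_h}f_A\,d\gamma\le2\,\mathbb E_z\Big[\mathbf 1\{w^\top z\ge t_h\}\;\mathbb E_g\big[f_A(x)\mathbf 1\{x\in B_h\}\big]\Big].$$

Let $F_A(z)=\mathbb E_gf_A(x)$. Then $0\le F_A\le1$ and $\int F_A\,d\gamma=\nu(A)$. Write the inner expectation as $(2h/\eta)Y_z(w)$. Lemma 3, applied with width $h/\eta$, gives $\int Y_z^q\,d\sigma\le F_A(z)^{q-1}$.

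Now use $Y\le2F+Y^q/(2F)^{q-1}$, ignoring points where $F=0$ and hence $Y=0$. This gives

$$\int_{B_h}f_A\,d\gamma\le\frac{4h}\eta\big(2H(w,A)+Z(w,A)\big),\tag{4}$$

where $H(w,A)=\int F_A(z)\mathbf 1\{w^\top z\ge t_h\}\,d\gamma(z)$, and $Z\ge0$ satisfies $\int Z(w,A)\,d\sigma(w)\le2^{1-q}$ for every $A$.

**Step 2: Bounding the gain on rarity.** We construct $V\ge0$ such that

$$H(w,A)\le e^{2th}V(w,A)+e^{-\eta^2d/8},\qquad\mathbb E\max_{A\in\mathcal C}\frac{nV(w,A)}{1+|A|}\le8e^{-\lambda^2/2}.\tag{5}$$

If $\lambda=0$, take $V=\nu(A)$. Otherwise define $\rho\in(0,1)$ by $\rho\sqrt d/(1-\rho^2)=\lambda$. Then $\rho^2\le\lambda^2/d\le\eta$.

Suppose that $R>0$, $d\le R^2\le(1+\eta)d$, $\|z\|^2\le(1+\eta)d$ and $w^\top z\ge t_h$. Then $\rho R/(1-\rho^2)\in[\lambda,2\lambda]$. Using $\lambda\le t$,

$$\begin{aligned}\ln K_\rho(Rw,z)&\ge\tfrac12(1-2\eta)\lambda^2+(1-\eta)\lambda t-2\lambda h-(1+\eta)\lambda^2\\&\ge(1-3\eta)\lambda t-\tfrac12\lambda^2-2th\\&=\tfrac12\lambda^2+\lambda\Delta-2th.\end{aligned}$$

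Let $R$ be distributed as the norm of an independent standard Gaussian vector. It lies in the stated range with probability at least $1/4$. Also, $\gamma\{\|z\|^2>(1+\eta)d\}\le e^{-\eta^2d/8}$. So the first part of (5) holds with

$$V=4e^{-\lambda^2/2-\lambda\Delta}\,W,\qquad W(w,A)=\mathbb E_R\,U_\rho F_A(Rw).$$

Since $Rw\sim\gamma$, Jensen's inequality and hypercontractivity give

$$n\|W(\cdot,A)\|_{L^{1+\xi}(\sigma)}\le n\,\nu(A)^{1/(1+\rho^2\xi)}\le n^{\rho^2\xi}(1+|A|).$$

Apply (3) to $(nW/(1+|A|))^{1+\xi}$, with $\xi=\rho^{-1}\sqrt{\ln S/\ln n}$. We obtain

$$\mathbb E\max_{A\in\mathcal C}\frac{nW(w,A)}{1+|A|}\le(2S)^{1/(1+\xi)}n^{\rho^2\xi}\le2e^{2\rho\sqrt{\ln S\ln n}}\le2e^{\lambda\Delta}.$$

This proves (5).

**Step 3: Summing over the opened buckets.** Let $N(h)$ be the expected number of read examples in $B_h$. The opened buckets satisfy $\sum(1+|A|)\le M$. Hence (2)–(5) give

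$$N(h)\le\frac{4h}\eta\Big(16Me^{2th-\lambda^2/2}+2Sn\big(2e^{-\eta^2d/8}+2^{1-q}\big)\Big)\le\frac{4h}\eta\big(16Me^{2th-\lambda^2/2}+1\big).$$

The expected number of pool examples with $\|x\|>2\sqrt d$ is at most $ne^{-d/2}\le1$. Every other example has $m_w(x)\ge|w^\top x-t|/2$. Take $\theta=K\epsilon$, so that $16\theta(1+t)\le1$ when $c$ is small. By (1),

$$d\le1+\int_0^\infty e^{-s}N(4\theta s)\,ds\le1+\frac{C\theta}\eta\big(Me^{-\lambda^2/2}+1\big).$$

Since $d$ is large in terms of $\eta$, the theorem follows. ∎

*Proof of the lower bound in Theorem 2.* We treat the general law, for which Lemmas 1 and 2 also hold. The Gaussian case is $\beta=1$.

**Step 1: Replacing bands by great subspheres.** Let $g_A$ be the density, relative to $\sigma$, of the image of $\nu|_A$ under $(x,u)\mapsto x/\|x\|$. Then $g_A\le\beta^d$ and $\int g_A\,d\sigma=\nu(A)$. Busemann's inequality gives

$$\int(\mathcal Rg_A)^d\,d\sigma\le\beta^d\nu(A)^{d-1}.\tag{6}$$

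Fix $h\le1$. Draw a unit vector $w'$ uniformly at angle $\arcsin h$ from $w$, and then a uniform unit vector $x\perp w'$. The law of $x$ is invariant under orthogonal maps fixing $w$. Moreover, $w^\top x$ is distributed as $h$ times one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Its density on $[-h/\sqrt d,h/\sqrt d]$ is therefore at least $c\sqrt d/h$. Under $\sigma$, the corresponding density is at most $C\sqrt d$. Thus

$$\int g_A(x)\mathbf 1\{|w^\top x|\le h/\sqrt d\}\,d\sigma(x)\le Ch\,T_A(w),\qquad T_A(w)=\mathbb E_{w'}\mathcal Rg_A(w').$$

When $w$ is uniform, so is $w'$. By Jensen's inequality, (6) holds with $T_A$ in place of $\mathcal Rg_A$.

**Step 2: Summing over the opened buckets.** Discard buckets of measure zero. By Hölder's inequality,

$$\sum_{A\text{ opened}}nT_A\le\Big(\sum_{A\text{ opened}}n\nu(A)\Big)^{1-1/d}\Big(\sum_{A\in\mathcal C}\frac{nT_A^d}{\nu(A)^{d-1}}\Big)^{1/d}.$$

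By (2), (3) and Jensen's inequality, the expected number of read examples with $m_w\le h$ is at most $ChM^{1-1/d}(S\beta^dn)^{1/d}$. The same bound holds for $h>1$, because the expected number of read examples is at most $\min\{M,n\}$. Integrating over $h$ and using (1),

$$d\le\mathcal E(K\epsilon)\le C\epsilon\,M^{1-1/d}(S\beta^dn)^{1/d}.$$

Hence $M\ge c(d/\epsilon)(S\beta^dn\epsilon)^{-1/(d-1)}$. Finally, $\mathcal E(1)\le M$ by (2), so Lemma 1 with $\theta=1$ gives $M\ge cdL$. ∎

It remains to prove the three lemmas. The first is a local Fano argument. Given a vector within $\theta$ of $w$, only labels with margin about $\theta$ or less carry further information.

**Lemma 1.** *If $3\epsilon\le\theta\le1/(1+t)$, then*

$$\frac{d-1}2\ln\frac\theta{3\epsilon}\le\ln2+4n_0+C\mathcal E(\theta).$$

*For $t=0$, this holds for every law allowed in Theorem 2.*

*Proof.* Draw $w_0$ uniformly among the unit vectors within distance $\theta$ of $w$, independently of the run given $w$. Let $P$ be the joint law of $w$, $w_0$, the pool, the index, the learner's coins, the seeds and the observed labels.

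Define $Q$ by changing two things. Each newly read example receives label $y$ with probability

$$\pi(y\mid x)=\Big(1+\exp\Big(-\frac{y(w_0^\top x-t)}{\theta\varrho(x)}\Big)\Big)^{-1},$$

and the seeds are drawn from a law $Q_{w_0}$ specified below.

Under $Q$ and given $w_0$, the vector $w$ is uniform on a cap and independent of $\hat w$. A cap of chordal radius $r\le1$ has angular radius in $[r,\pi r/2]$, and $2a/\pi\le\sin a\le a$ on $[0,\pi/2]$. So $Q(\text{success})\le(3\epsilon/\theta)^{d-1}$. By data processing and the chain rule,

$$\frac{d-1}2\ln\frac\theta{3\epsilon}-\ln2\le\mathrm{KL}(P\|Q)=n_0\,\mathbb E\,\mathrm{KL}(P_w\|Q_{w_0})+\mathbb E\sum_{x\text{ read}}\ln\frac1{\pi(y_x\mid x)}.$$

Here $P_w$ is the true seed law, $y_x$ is the true label, and expectations are under $P$.

Write $w_0=(1-\chi^2/2)w+\chi'\omega$, where $0\le\chi'\le\chi=\|w_0-w\|$ and $\omega$ is a uniform unit vector orthogonal to $w$. Then

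$$y_x(w_0^\top x-t)\ge\tfrac12|w^\top x-t|-\tfrac12\theta^2t-\theta|\omega^\top x|.\tag{7}$$

We have $\ln(1+e^{-a})\le e^{-a}$, $\theta t/\varrho(x)\le1$ and $\mathbb E_\omega\exp(\sqrt d\,|\omega^\top x|/\|x\|)\le2e$. It follows that

$$\mathbb E_{w_0}\ln\frac1{\pi(y_x\mid x)}\le Ce^{-m_w(x)/(2\theta)}.$$

Under $P$, the read examples are independent of $w_0$ given $w$. So the labels contribute at most $C\mathcal E(\theta)$.

For $t=0$, let $Q_{w_0}$ be the data law. Each seed then contributes $\ln2$.

For $t>0$, give $Q_{w_0}$ a density proportional to $\min\{1,e^{(1+2t)(w_0^\top x-t)}\}$ relative to $\gamma$. Since $\varphi(t-s)\le\varphi(t)e^{ts}$, its normalizer is at most $p+\varphi(t)/(1+t)\le2p$. By (7), each seed contributes at most $\ln2+(1+2t)(\theta^2t/2+\theta)\le4$. ∎

The next lemma handles adaptivity and overlapping buckets.

**Lemma 2.** *For any data law with positive mass $p$ under every $w$, inequalities (2) and (3) hold when $n\ge n_0/p$.*

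*Proof.* Fix $w$, the index, the seeds and the coins. Let $D(\Pi)$ be the union of the buckets opened on pool $\Pi$. The runs on $\Pi$ and on $\Pi\cup\{e\}$ coincide until a bucket containing $e$ is opened. Hence $e$ is read in the second run exactly when $e\in D(\Pi)$. By Mecke's formula, the left side of (2) equals $n\,\mathbb E\int_{D(\Pi)}\psi\,d\nu$. A union bound gives (2).

For (3), let $z$ be the supremum on its right side. The global buckets and those attached to pool examples are independent of $w$, and their expected number is at most $S$. They contribute at most $Sz$. The joint law of $w$ and one seed has density at most $1/p$ relative to the product of $\sigma$ and the data law. So buckets attached to seeds contribute at most $(n_0/p)S_1z\le Sz$. ∎

The last lemma replaces Busemann's inequality when the hyperplane misses the origin.

**Lemma 3.** *Let $q=\lfloor d/4\rfloor$, $a\in\mathbb R^d$, $b\in\mathbb R$ and $h>0$. Let $f:\mathbb R^d\to[0,1]$ have Gaussian mean $F$. Then $X(w)=\int f(g)\mathbf 1\{|w^\top(g+a)-b|\le h\}\,d\gamma(g)$ satisfies*

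$$\int X^q\,d\sigma\le(2h)^qF^{q-1}.$$

*Proof.* Expand $X^q$ as an integral over $g_1,\dots,g_q$. Put $v_i=g_i+a$, and let $\delta_i$ be the distance from $v_i$ to the span of $v_1,\dots,v_{i-1}$.

The projection of $w$ onto a $q$-dimensional subspace has density at most

$$\frac{\Gamma(d/2)}{\pi^{q/2}\,\Gamma((d-q)/2)}\le\Big(\frac d{2\pi}\Big)^{q/2}.$$

The $q$ band constraints confine its projection onto the span of the $v_i$ to a parallelepiped of volume $(2h)^q/\prod_i\delta_i$. Therefore

$$\int X^q\,d\sigma\le\Big(2h\sqrt{d/(2\pi)}\Big)^q\;\mathbb E\prod_{i=1}^q\frac{f(g_i)}{\delta_i}.$$

Given the earlier vectors, $\delta_i$ is the norm of a translated standard Gaussian vector in dimension $m\ge d-q+1$. By Anderson's inequality,

$$\mathbb E\,\delta_i^{-q}\le2^{-q/2}\frac{\Gamma((m-q)/2)}{\Gamma(m/2)}\le(m-q-1)^{-q/2}\le(2/d)^{q/2}.$$

Since $f\le1$, Hölder's inequality bounds the conditional expectation of $f(g_i)/\delta_i$ by $F^{1-1/q}\sqrt{2/d}$. Integrating $g_q,\dots,g_1$ in turn proves the claim. ∎

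### A.2 Proof of the upper bounds

Both constructions use the same learner. Put $\bar\theta=1/(32(1+t))$ and $\theta_j=0.99^{-j}\epsilon$. Let $J=O(L)$ be the largest $j$ with $\theta_j\le\bar\theta$.

Round $j$ makes $N_j=\lceil C_1(d+\ln j)\rceil$ *draws*, where $C_1$ is a large constant. Each draw has its own interval of tags, holding $n_j=n/(2j^2N_j)$ examples in expectation. It also has its own independently generated group of $S_j=\lfloor S/(2j^2N_j)\rfloor$ global buckets, restricted to those tags. These allocations fit within $n$ and $S$.

For a unit vector $v$, write $x_\perp=x-(v^\top x)v$ and

$$\mathcal B(v,\theta)=\{x:|v^\top x-t|\le\theta/64,\ \|x_\perp\|\ge\sqrt d/4\}.$$

A draw at $(v,\theta)$ opens at most one bucket. It returns a uniformly chosen example of that bucket in $\mathcal B(v,\theta)$, if one exists. Call the draws *valid* if, for every $v$, each returns an example with probability at least $1/2$ and its output law is invariant under orthogonal maps fixing $v$.

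> **Algorithm 1: Indexed margin sampling**
> 1. Let $v$ be the normalized mean of the seeds.
> 2. For $j=J,J-1,\dots,1$:
>    - Make $N_j$ draws at $(v,\theta_j)$ and label the returned examples.
>    - For each draw, put $Y=y_x\sqrt{d-1}\,x_\perp/\|x_\perp\|$, or $Y=0$ if it returned nothing.
>    - Replace $v$ by the normalization of $v+\theta_j\bar Y/4$, where $\bar Y$ is the average.
> 3. Output $v$.

The algorithm requests at most $\sum_jN_j=O((d+\ln L)L)$ labels. Lemma 4 below shows that it succeeds when the draws are valid. We therefore only need to construct cheap valid draws.

As a baseline, $\gamma(\mathcal B(v,\theta_j))\ge c\theta_jp$. Plain subsamples of size $C/(\theta_jp)$ thus give total cost $O(d/(\epsilon p))$ when $n\ge Cd/(\epsilon p)$.

*Proof of the upper bound in Theorem 1.*

**Step 1: Constructing the buckets.** Fix $\eta\in(0,1)$ and put

$$r_n=(1-\eta)\sqrt{2\ln n},\qquad r_S=(1-\eta)\sqrt{2\ln S}\,\min\{1,t/\Delta\}.$$

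Each bucket has the form $\{x:z^\top x\ge r_n\}$ for an independent $z\sim\sigma$, thinned by tags to a size $b_j$ chosen below. A draw opens the first bucket with $\sqrt d\,v^\top z\in[r_S,r_S+1]$. This rule has the required invariance.

Because $\ln S=o(d)$, each bucket qualifies with probability at least $c(1-(r_S+1)^2/d)^{d/2}\ge S^{-(1-\eta)^2-o(1)}$. Since $S_j=S^{1-o(1)}$, some bucket qualifies with probability $1-o(1)$.

**Step 2: Hitting the band.** An example in that bucket has $\zeta=z^\top x\le r_n+1$ with probability at least $1/2$. Given such a $\zeta$, the variable $v^\top x$ is Gaussian with variance $1-o(1)$ and mean

$$(v^\top z)\zeta=(1-\eta)^2\min\{\Delta,t\}+o(1).$$

Its density on $[t-1,t+1]$ is therefore at least

$$\pi_\eta=p^{\left(1-(1-\eta)^2\min\{1,\sqrt\kappa\}\right)^2+o(1)}.$$

Independently, the component of $x$ orthogonal to $v$ and $z$ has norm at least $\sqrt d/4$ with probability at least $1/2$. So the example lies in $\mathcal B(v,\theta_j)$ with probability at least $\theta_j\pi_\eta/128$.

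**Step 3: Adding the costs.** Take $b_j=256/(\theta_j\pi_\eta)=n^{o(1)}$. This thinning is possible because $n_j\Phi(-r_n)=n^{1-(1-\eta)^2-o(1)}$. The number of band examples in the opened bucket is Poisson with mean at least $2$, so the draws are valid.

The total cost is $\sum_jN_j(1+b_j)=O(d/(\epsilon\pi_\eta))$. As $\eta$ is arbitrary, the bound follows. ∎

*Proof of the upper bound in Theorem 2.* The buckets are modeled on ellipsoids, which are equality cases of Busemann's inequality.

**Step 1: Constructing the buckets.** Fix a round, and write $\theta,n',S'$ for $\theta_j,n_j,S_j$. We will choose a large constant $C_2$ and then a larger constant $C_3$. The hypothesis $S\ge n\ge Cd/\epsilon$ ensures that $n'\ge C_2/\theta$ and $S'\ge n'/2$. Put

$$\tau=\min\Big\{1,\;C_3\max\big\{\theta,(S'n'\theta)^{-1/(d-1)}\big\}\Big\},\qquad b=\frac{C_2\tau}\theta,\qquad a=\max\Big\{\frac b{n'},\tau^{\lceil d/2\rceil}\Big\}.$$

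Then $\tau^{\lceil d/2\rceil}\le a\le\tau$. We can therefore choose $\ell_1,\dots,\ell_d\in[\tau,1]$ with product $a$, with $\ell_1=\tau$, and with at least $\lfloor d/2\rfloor$ of them equal to $1$.

For each bucket, let $\Sigma$ be $\mathrm{diag}(\ell_i^2)$ written in an independent, uniformly random orthonormal basis. Use tags to retain $x$ with probability

$$\frac b{n'a}\exp\big(-\tfrac12x^\top(\Sigma^{-1}-I)x\big)\le1.$$

This bucket has size $b$, and its examples have law $N(0,\Sigma)$. A draw opens the first bucket with $v^\top\Sigma v\le5\tau^2$. This rule has the required invariance.

**Step 2: Finding a qualifying bucket.** If $\tau=1$, every bucket qualifies. Otherwise, represent $v$ in the random basis as $g/\|g\|$ with $g\sim\gamma$. The bucket qualifies if $g_1\in[\sqrt d,2\sqrt d]$ and $|g_i|\le\tau/\ell_i$ for all $i\ge2$. This has probability at least $c^d\tau^d/a$.

By the definition of $\tau$, we have $S'n'\theta\tau^{d-1}\ge C_3^{d-1}$ and $2S'^2\ge S'n'\ge(C_3/\tau)^d$. Hence

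$$\frac{S'\tau^d}a=\min\Big\{\frac{S'n'\theta\tau^{d-1}}{C_2},\,S'\tau^{\lfloor d/2\rfloor}\Big\}\ge\min\Big\{\frac{C_3^{d-1}}{C_2},\frac{C_3^{d/2}}{\sqrt2}\Big\}.$$

For large $C_3$, some bucket qualifies with probability at least $1-e^{-2}$.

**Step 3: Hitting the band.** In a qualifying bucket, $|v^\top x|\le\theta/64$ has probability at least $c\theta/\tau$. Given $v^\top x$, the vector $x_\perp$ is Gaussian, and its covariance has trace at least $\operatorname{tr}\Sigma-1\ge d/5$.

A centered Gaussian vector $W$ satisfies $\mathbb E\|W\|^4\le3(\mathbb E\|W\|^2)^2$. The Paley–Zygmund and Anderson inequalities then give $\|x_\perp\|^2\ge d/10$ with conditional probability at least $1/12$. For large $C_2$, the number of band examples is Poisson with mean at least $2$. A draw thus returns an example with probability at least $1-2e^{-2}>1/2$.

**Step 4: Adding the costs.** Since $N_j\le Cdj$ and $d\ge4$,

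$$(S_jn_j)^{-1/(d-1)}\le Cj^2(Sn)^{-1/(d-1)}.$$

A draw in round $j$ therefore costs $1+b\le C(1+j^2\,0.99^j\,G)$. Summing over all draws gives $C(dG+(d+\ln L)L)$. ∎

Finally, we show that each round reduces the angle bound by a fixed factor.

**Lemma 4.** *With either construction of valid draws, Algorithm 1 has $\|v-w\|\le\epsilon$ with probability at least $2/3$, for every $w$.*

*Proof.* A seed has covariance at most $I$ and mean $(\varphi(t)/p)w$, where $\varphi(t)/p\ge(1+t)/3$. For large $C_0$, Chebyshev's inequality shows that the initial angle to $w$ is at most $\bar\theta/2\le\theta_J$ with probability at least $0.9$.

Suppose round $j$ starts at angle $\alpha\le\theta=\theta_j$. Write $w=v\cos\alpha+e\sin\alpha$ with a unit vector $e\perp v$. Given $v$, the draws are i.i.d., because their tags and buckets have not been used before.

For a returned example, $y_x=\operatorname{sign}(o+\zeta\sin\alpha)$, where

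$$\zeta=\frac{\sqrt{d-1}\,e^\top x_\perp}{\|x_\perp\|},\qquad o=\frac{\sqrt{d-1}\,(v^\top x\cos\alpha-t)}{\|x_\perp\|},\qquad|o|\le\frac\theta{16}+2t\theta^2\le\frac\theta8.$$

By invariance, the direction of $x_\perp$ is uniform and independent of $o$. So $\zeta$ is symmetric, $\mathbb E\zeta^2=1$ and $\mathbb E|\zeta|\ge\sqrt{2/\pi}$. Pairing $\zeta$ with $-\zeta$ gives $\mathbb EY=\mu e$, where

$$\mu=\Pr(\text{return})\cdot\mathbb E\big[\,|\zeta|\,\mathbf 1\{|\zeta|\sin\alpha>|o|\}\mid\text{return}\big]\in[0,1].$$

If $\alpha\ge\theta/2$, then $|o|/\sin\alpha\le1/2$, and so $\mu\ge\frac12(\sqrt{2/\pi}-\frac12)\ge\frac18$.

Every one-dimensional projection of $Y$ is sub-Gaussian with an absolute constant. A union bound over a $1/2$-net of the sphere gives, for large $C_1$,

$$\Pr\big(\|\bar Y-\mu e\|>1/20\big)\le5^de^{-cN_j}\le\frac1{20j^2}.$$

Normalization is a contraction from the tangent plane at $v$ to the sphere with its angular metric. Outside the event above, the new angle is therefore at most

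$$\|\theta\bar Y/4-e\tan\alpha\|\le|\theta\mu/4-\tan\alpha|+\theta/80.$$

We have $\alpha\le\tan\alpha\le1.001\alpha$. If $\alpha<\theta/2$, the bound is less than $0.6\theta$. Otherwise it is at most $(1.001-1/32+1/80)\theta<0.99\theta$. In both cases the new angle is at most $\theta_{j-1}$.

The final angle is at most $\theta_0=\epsilon$. The total failure probability is at most $0.1+\sum_j1/(20j^2)<1/3$. ∎
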